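# Efficient Quantum Encryption and Quantum Shannon Impossibility with Bounded Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $n$-qubit message is entangled with at most $r\le n$ qubits of an adversary. The best known schemes encrypt it with secrecy error $\epsilon$ using $n+r+2\log(1/\epsilon)+O(1)$ key bits. We give a polynomial-time, perfectly correct scheme that uses $n+r+\lceil\log(1/\epsilon)\rceil+2$ key bits and has a ciphertext of $O(n^2)$ qubits. With two more key bits, the quantum part of the ciphertext shrinks to $n+O((r+\log(1/\epsilon))^2)$ qubits. We also prove a matching Shannon impossibility. For every $r$, a scheme with correctness error $\gamma<1$ and secrecy error $\epsilon\le(1-\gamma)/8$ needs $\min\{2n,n+r+\log(1/\epsilon)\}+3\log(1-\gamma)-10$ key bits, whatever its running time or ciphertext length.

## I. Introduction

Unconditional secrecy is paid for in shared key. Perfect encryption costs $n$ key bits for $n$ classical bits [1], and $2n$ key bits for $n$ qubits [2, 3]. Lai and Chung [4] showed that small errors hardly reduce the latter cost. With secrecy error $\epsilon$ and correctness error $\gamma$, the key $K$ obeys
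$$\log|K|\ge 2n+\log(1-\gamma-\sqrt{2\epsilon}).$$
This bound concerns an adversary with unlimited entanglement. They also studied *weak* secrecy, in which the adversary has no reference system. Their lower bound for that notion applies when $\epsilon=o(2^{-n})$.

For larger $\epsilon$, weak secrecy is much cheaper. Hayden *et al.* [5] found schemes with $n+\log n+2\log(1/\epsilon)+O(1)$ key bits. Ambainis and Smith [6] removed the $\log n$ term with an efficient scheme that appends a classical seed to the ciphertext. Length-preserving schemes were then given by Dickinson and Nayak [7] and by Aubrun [8]. Desrosiers and Dupuis [9] allowed an entangled adversary, subject to a bound on conditional min-entropy (see [10] for faster key expansion). If the adversary's reference system has $r$ qubits, their key length is
$$n+r+2\log(1/\epsilon)+O(1). \tag{1}$$
This offers nothing over the quantum one-time pad once $\epsilon\le2^{-(n-r)/2}$. Dickinson and Nayak conjectured that (1), with $r=0$, is optimal for the length-preserving schemes they considered.

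We show that efficient schemes with longer ciphertexts can halve the cost of the secrecy error. For $\epsilon=2^{-s}$, we construct a perfectly correct scheme with
$$\log|K|=n+r+s+2$$
that uses $O(n^2\log n)$ gates (Corollary 6). The same key protects against a reference system of any dimension, provided that the logarithmic negativity [11] of the joint state is at most $r$. A variant trades key for ciphertext. For $1\le\lambda\le r+2s+3$, it uses $n+r+s+3+\lambda$ key bits and adds $O((r+s)^2/\lambda)$ qubits, besides a classical seed (Theorem 7).

Our scheme is a Pauli one-time pad whose pad is expanded from the key with the help of a *quantum* seed. Each part of the seed is read by a measurement that depends on the pad of one qubit, and the outcome is hashed into the pads of the later qubits. As in [6], the averaged encryption map is a constant map plus about $4^n/|K|$ Fourier terms. The usual analysis estimates their sum in the Hilbert–Schmidt norm and obtains an error $\sqrt{2^n/|K|}$ for $r=0$. The quantum seed makes each term transpose most of the message qubits, and each transposition gains a factor of two. The triangle inequality then gives an error $O(2^n/|K|)$.

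Two older ideas lie behind this construction. Small partial transposes of permutation operators underlie quantum data hiding [12, 13]. Storing data in a secret basis is the idea of information locking [14].

We then prove that, for $0\le r\le n$ and $0<\epsilon\le(1-\gamma)/8$, every scheme satisfies
$$\log|K|\ge\min\{2n,\;n+r+\log(1/\epsilon)\}+3\log(1-\gamma)-10$$
(Theorem 9). For fixed $\gamma<1$ and such $\epsilon$, this determines the key length up to an additive constant at every level between the two notions of [4]. It also shows that the optimum is reached in polynomial time. The closest earlier bound is $n+r-1$, proved in [9] for perfectly correct schemes under the stronger requirement of secrecy for all states of conditional min-entropy at least $-r$. It does not grow as $\epsilon$ decreases.

Section II fixes notation. The schemes are constructed in Sec. III, the lower bound is proved in Sec. IV, and Sec. V lists what remains open.

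## II. Preliminaries

All spaces are finite dimensional, and logarithms are binary. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Schatten norms. The trace distance of two states is $\|\rho-\sigma\|_{\rm tr}=\frac12\|\rho-\sigma\|_1$. For a vector $|\theta\rangle$, the reduced operator of $|\theta\rangle\langle\theta|$ on a system $R$ is $\theta_R$. The standard maximally entangled state is $\Phi=|\Phi\rangle\langle\Phi|$, and $\mathsf X,\mathsf Z$ are the Pauli matrices.

The diamond norm $\|\Psi\|_\diamond$ of a linear map is the supremum of $\|(\Psi\otimes\mathrm{id})(Y)\|_1$ over all reference systems and all operators with $\|Y\|_1\le1$. It is submultiplicative under tensor products, and it equals one for a channel. We omit identity maps when they are clear from the context.

Let $\mathrm T$ denote transposition, and let $Y^{\mathrm T_M}$ be the partial transpose on $M$. The logarithmic negativity of a state $\rho_{ME}$ is $\log\|\rho^{\mathrm T_M}\|_1$. A pure state with Schmidt coefficients $\sqrt{q_i}$ has $\|\rho^{\mathrm T_M}\|_1=(\sum_i\sqrt{q_i})^2$ [11]. By convexity, every state satisfies
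$$\|\rho_{ME}^{\mathrm T_M}\|_1\le\dim E. \tag{2}$$

The fidelity of positive operators is $F(\rho,\sigma)=\|\sigma^{1/2}\rho^{1/2}\|_1$. It equals $\|\sigma^{1/2}Y\|_1$ whenever $YY^\dagger=\rho$. We need the duality of min- and max-entropy in the following form.

**Theorem 1** (König, Renner and Schaffner [15, Definition 2 and Theorem 3]). For a vector $|\theta\rangle$ on $RBG$,
$$\min\{\operatorname{tr}\omega:\ \theta_{RG}\le I_R\otimes\omega\}=\max_\tau F(\theta_{RB},I_R\otimes\tau)^2,$$
where $\tau$ ranges over the states of $B$.

Both sides scale in the same way, so $|\theta\rangle$ need not be normalized.

## III. Information-theoretically Secure Encryption with a Quantum Seed

Throughout, $M$ is an $n$-qubit message and $E$ is the adversary's reference system. We use the model of [4].

**Definition 2** (Scheme and correctness). A scheme consists of a classical random key $K$, taking $|K|$ values, and channels $\mathsf{Enc}_k:M\to C$ and $\mathsf{Dec}_k:C\to M$. It has *correctness error* $\gamma$ if
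$$\|\mathsf{Dec}_k\circ\mathsf{Enc}_k(\rho_{ME})-\rho_{ME}\|_{\rm tr}\le\gamma$$
for all $k$ and all $\rho_{ME}$. The adversary sees the channel $\Gamma=\sum_k\Pr(k)\,\mathsf{Enc}_k$.

**Definition 3** (Secrecy). For an integer $0\le r\le n$, a scheme has *$r$-secrecy error* $\epsilon$ if
$$\|\Gamma(\rho_{ME})-\Gamma(\rho'_{ME})\|_{\rm tr}\le\epsilon$$
whenever $\dim E\le2^r$ and $\rho_E=\rho'_E$.

Only the reference system is bounded. The adversary may keep the entire ciphertext and perform any measurement. The case $r=0$ is the weak secrecy of [4]. The case $r=n$ is their regular secrecy up to a factor of two, by the Schmidt decomposition and convexity.

We begin with a gadget for one message qubit. Let $w=2^m\ge4$, and take $w$ qubits labelled by $\mathbb F_2^m$. Qubit $0$ is not part of the ciphertext. For $v\in\mathbb F_2^m$, let $S_v$ permute the qubits by $u\mapsto u+v$. For $g\in\mathbb F_2^2$, put $\sigma_g=\mathsf X^{g_1}\mathsf Z^{g_2}$ and
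$$U(g,v)=\sigma_g^{\otimes w}S_v.$$
Since $w$ is even, $\mathsf X^{\otimes w}$ and $\mathsf Z^{\otimes w}$ commute. Both commute with the permutations. Thus $U$ is a unitary representation of $\mathbb F_2^2\times\mathbb F_2^m$, and its joint eigenprojectors are
$$\Pi_{p,\mu}=\frac1{4w}\sum_{g,v}(-1)^{p\cdot g+\mu\cdot v}U(g,v),\qquad p\in\mathbb F_2^2,\ \mu\in\mathbb F_2^m. \tag{3}$$

Fix a label $e\ne0$. Define a circuit $W$ on the $w-1$ qubits with nonzero labels. It first applies a CNOT from each of the other $w-2$ qubits to $e$, and then a CNOT from $e$ to each of them. As $w-2$ is even,
$$W\mathsf X_eW^\dagger=\mathsf X^{\otimes(w-1)},\qquad W\mathsf Z_eW^\dagger=\mathsf Z^{\otimes(w-1)}.$$

Put $P_p=\mathsf Z^{p_1}\mathsf X^{p_2}$, and let $|\Phi_p\rangle=(I\otimes P_p)|\Phi\rangle$ on qubits $0,e$. This Bell state has eigenvalues $(-1)^{p_1}$ for $\mathsf X\otimes\mathsf X$ and $(-1)^{p_2}$ for $\mathsf Z\otimes\mathsf Z$. Hence $\sum_\mu\Pi_{p,\mu}=W(\Phi_p\otimes I)W^\dagger$. Because $\Phi_p$ has rank one, it follows that
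$$\Pi_{p,\mu}=W(\Phi_p\otimes Q_{p,\mu})W^\dagger, \tag{4}$$
where $Q_p=\{Q_{p,\mu}\}_\mu$ is a projective measurement on the remaining $w-2$ qubits.

To perform $Q_p$, adjoin $|\Phi_p\rangle$, apply $W$, measure $S_v$ for the $m$ basis vectors $v$, and undo $W$. Each such $S_v$ is a product of $w/2$ swaps and is measured exactly by a Hadamard test. The cost is $O(w\log w)$ gates.

Given $p$, the gadget places the message in qubit $e$ and applies $P_p$ to it. It measures $Q_p$ on $w-2$ maximally mixed qubits, obtains an outcome $\mu$, and applies $W$. The branch with outcome $\mu$ is the completely positive map
$$\mathcal G_{p,\mu}(Y)=W\left(P_pYP_p^\dagger\otimes\frac{Q_{p,\mu}}{2^{w-2}}\right)W^\dagger.$$
The secrecy proof rests on the Fourier expansion of this map.

**Lemma 4.** Let $\mathcal N_{g,v}(Y)=2^{1-w}\operatorname{tr}_0[(Y\otimes I)U(g,v)]$, where $Y$ acts on qubit $0$. Then
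$$\mathcal G_{p,\mu}=\frac1w\sum_{g,v}(-1)^{p\cdot g+\mu\cdot v}\,\mathcal N_{g,v}\circ\mathrm T. \tag{5}$$
Moreover, $\mathcal N_{0,0}(Y)=\operatorname{tr}(Y)\,I/2^{w-1}$, and
$$\|\mathcal N_{g,0}\|_\diamond\le1,\qquad\|\mathcal N_{g,v}\|_\diamond\le\tfrac12\quad\text{for }v\ne0.$$

*Proof.* We have $\operatorname{tr}_0[(Y^{\mathrm T}\otimes I)\Phi_p]=\frac12P_pYP_p^\dagger$. So (4) gives
$$\mathcal G_{p,\mu}(Y)=2^{3-w}\operatorname{tr}_0[(Y^{\mathrm T}\otimes I)\Pi_{p,\mu}],$$
and substituting (3) proves (5).

For $v=0$,
$$\mathcal N_{g,0}(Y)=\operatorname{tr}(Y\sigma_g)\,\sigma_g^{\otimes(w-1)}/2^{w-1}.$$
This map multiplies by a unitary, takes a trace, and adjoins an operator of trace norm one. Its diamond norm is at most one.

For $v\ne0$, the permutation $S_v$ is the swap of qubits $0$ and $v$ times a permutation $S'$ of the other qubits. The identity $\operatorname{tr}_0[(Y\otimes I)\,\mathrm{SWAP}]=Y$ gives
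$$\mathcal N_{g,v}(Y)=2^{1-w}\,\sigma_g^{\otimes(w-1)}\big((Y\sigma_g)_v\otimes I\big)S'.$$
Here $I$ acts on $w-2$ qubits, and the other fixed factors are unitary. The map therefore multiplies the trace norm by $2^{1-w}2^{w-2}=1/2$, also in the presence of a reference system. $\square$

We now chain $n$ gadgets into a scheme $\mathsf F(n,\kappa,w)$.

1. **Key generation.** Choose $k\in\mathbb F_2^\kappa$ uniformly.
2. **Encryption.** Choose a uniformly random binary Toeplitz matrix $A$ of size $2n\times\kappa$. Independently choose uniformly random binary matrices $B_1,\dots,B_{n-1}$ of size $2\times m$. Regard $Ak$ as $n$ pairs of bits. For $j=1,\dots,n$, run the gadget on message qubit $j$ with
$$p_j=(Ak)_j+\sum_{i<j}B_{j-i}\,\mu_i, \tag{6}$$
and call its outcome $\mu_j$. Output the $n$ blocks and the classical seed $(A,B_1,\dots,B_{n-1})$. Discard the classical records of all $p_j$ and $\mu_j$.
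3. **Decryption.** Undo $W$ in every block. For $j=1,\dots,n$, compute $p_j$ from (6), measure $Q_{p_j}$ to obtain $\mu_j$, and undo $P_{p_j}$.

The matrix $A$ plays the role of the public seed in [6]. The sum in (6) is a random convolutional encoding of the measurement outcomes.

**Theorem 5.** Let $n,\kappa\ge1$, and let $w\ge4$ be a power of two. The scheme $\mathsf F(n,\kappa,w)$ is perfectly correct. Its ciphertext has $(w-1)n$ qubits and $O(\kappa+n\log w)$ classical bits. Encryption and decryption use $O(n\kappa+n(n+w)\log w)$ gates. For every system $E$ and every operator $Y$ on $ME$,
$$\|\Gamma(Y)-\Omega\otimes\operatorname{tr}_MY\|_1\le\delta\,\|Y^{\mathrm T_M}\|_1,\qquad\delta=3\Big(1+\frac1w\Big)^n2^{n-\kappa}, \tag{7}$$
where $\Omega$ is the maximally mixed state of the ciphertext.

*Proof.* Suppose that the receiver has recovered $\mu_1,\dots,\mu_{j-1}$. Then the receiver computes the same $p_j$ as the sender. After $W$ is undone, the auxiliary qubits of block $j$ are supported on $Q_{p_j,\mu_j}$, so the measurement returns $\mu_j$ with certainty. By induction every pad is removed. No measurement acts on the message, so the scheme is perfectly correct with any reference system. The resource counts follow from (6) and the implementation of $Q_p$.

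For secrecy, first fix the classical seed and the key. For $g\in(\mathbb F_2^2)^n$, define $v(g)\in(\mathbb F_2^m)^n$ by
$$v(g)_i=\sum_{j>i}B_{j-i}^{\mathrm T}\,g_j.$$
Equation (6) then gives $p\cdot g=Ak\cdot g+\mu\cdot v(g)$. Write $\mathcal N_{g,v}=\bigotimes_j\mathcal N_{g_j,v_j}$. By Lemma 4, the encryption map is
$$\begin{aligned}
\sum_\mu\bigotimes_{j=1}^n\mathcal G_{p_j,\mu_j}
&=\frac1{w^n}\sum_{g,v}\sum_\mu(-1)^{Ak\cdot g+\mu\cdot(v(g)+v)}\,\mathcal N_{g,v}\circ\mathrm T\\
&=\sum_g(-1)^{Ak\cdot g}\,\mathcal N_{g,v(g)}\circ\mathrm T.
\end{aligned}$$

Averaging over $k$ keeps exactly the terms with $A^{\mathrm T}g=0$. The term $g=0$ replaces the message by the maximally mixed state. Let $|v|$ be the number of nonzero blocks of $v$. The ciphertext is block diagonal in the classical seed, so the left side of (7) is at most $\|Y^{\mathrm T_M}\|_1$ times
$$\mathbb E_{A,B}\sum_{g\ne0:\ A^{\mathrm T}g=0}2^{-|v(g)|}=2^{-\kappa}\sum_{g\ne0}\mathbb E_B\,2^{-|v(g)|}. \tag{8}$$
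Here we used that $A^{\mathrm T}g$ is uniform for each $g\ne0$.

Fix $g\neq0$, and let $j$ be the position of its last nonzero block. Then $v(g)_i=0$ for $i\ge j$. For $1\le l<j$, the block $v(g)_{j-l}$ equals $B_l^{\mathrm T}g_j$ plus a function of $B_1,\dots,B_{l-1}$. These $j-1$ blocks are therefore independent and uniform. Each is zero with probability $1/w$, so
$$\mathbb E_B\,2^{-|v(g)|}=\Big(\frac{1+1/w}2\Big)^{j-1}.$$
There are $3\cdot4^{j-1}$ vectors $g$ with this value of $j$. Hence (8) equals
$$3\cdot2^{-\kappa}\sum_{j=1}^n\Big(2+\frac2w\Big)^{j-1}\le3\cdot2^{-\kappa}\Big(2+\frac2w\Big)^n=\delta.\qquad\square$$

**Corollary 6.** For integers $0\le r\le n$ and $s\ge1$, there is a perfectly correct scheme with $r$-secrecy error $2^{-s}$ and
$$\log|K|=\min\{2n,\;n+r+s+2\}.$$
It uses $O(n^2\log n)$ gates and has a ciphertext of $O(n^2)$ qubits. The secrecy bound also holds for $E$ of any dimension, if both states have logarithmic negativity at most $r$.

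*Proof.* If the minimum is $2n$, use the quantum one-time pad. Otherwise take $\kappa=n+r+s+2$ and a power of two $w\in[4n,8n)$. Since $3e^{1/4}<4$, we have $\delta\le2^{-r-s}$. By (7), every state with $\|\rho^{\mathrm T_M}\|_1\le2^r$ is mapped to within trace distance $2^{-s-1}$ of $\Omega\otimes\rho_E$. The triangle inequality and (2) finish the proof. $\square$

When $r+s$ is small compared with $n$, only a few message qubits need gadgets. The others can be handled by a standard scrambling and dephasing argument.

**Theorem 7.** Let $0\le r\le n$ and $s\ge1$ be integers, and put $b=r+2s+3$. For every integer $1\le\lambda\le b$, there is a perfectly correct scheme with $r$-secrecy error $2^{-s}$ and
$$\log|K|=n+r+s+3+\lambda.$$
It runs in time polynomial in $n+s$. Its ciphertext has at most $n+4b^2/\lambda$ qubits and $2n+O(b\log b)$ classical bits.

*Proof.* Let $w$ be the least power of two with $w\ge\max\{4,2b/\lambda\}$. Then $w\le4b/\lambda$ and $(1+1/w)^b\le2^\lambda$. For every $n'\le b$, the scheme $\mathsf F(n',n'+r+s+3+\lambda,w)$ therefore has
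$$2^r\delta\le2^{-s-1}. \tag{9}$$
If $n\le b$, we take $n'=n$ and are done. Assume that $n>b$, and put $d=2^n$.

Fix a basis $e_1,\dots,e_n$ of the field $\mathbb F_{2^n}$. For a field element $a$, let $L_a$ be the symmetric binary matrix with entries $\operatorname{Tr}(ae_ie_j)$, where $\operatorname{Tr}$ is the field trace. If $x\ne0$ and $a$ is uniform, then $L_ax$ is uniform. Let $D_a$ be the circuit of phase gates and controlled-$\mathsf Z$ gates specified by the diagonal and off-diagonal entries of $L_a$. Conjugation by $D_a$ or its inverse sends $\mathsf X^x\mathsf Z^z$ to $\mathsf X^x\mathsf Z^{z+L_ax}$, up to a phase.

To encrypt, publish independent uniform $a,a'$ and apply $V=H^{\otimes n}D_aH^{\otimes n}D_{a'}$, where $H$ is the Hadamard gate. Use $n-b$ key bits to apply a random $\mathsf Z$-string to the first $n-b$ qubits. Encrypt the last $b$ qubits by the scheme in (9), with an independent key. Correctness and the resource counts are immediate.

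Let $\dim E\le2^r$. Averaging over the $\mathsf Z$-string turns $V\rho_{ME}V^\dagger$ into $\sum_x|x\rangle\langle x|\otimes\rho^x$, where the $\rho^x$ are positive operators on the last $b$ qubits and $E$. By (2), (7) and (9), the final state is within $2^{-s-1}$, in the norm $\|\cdot\|_1$, of
$$\sum_x|x\rangle\langle x|\otimes\Omega\otimes\rho_E^x.$$

For $z$ supported on the first $n-b$ positions, put $\rho_z=\operatorname{tr}_M(V^\dagger\mathsf Z^zV\rho)$. Then $\rho^x_E=2^{b-n}\sum_z(-1)^{x\cdot z}\rho_z$. Cauchy–Schwarz and Parseval's identity give
$$\sum_x\|\rho_E^x-2^{b-n}\rho_E\|_1\le\Big(2^r\sum_{z\ne0}\|\rho_z\|_2^2\Big)^{1/2}. \tag{10}$$

For $z\ne0$, the operator $V^\dagger\mathsf Z^zV$ is proportional to $\mathsf X^u\mathsf Z^{z+L_{a'}u}$, where $u=L_az$ is uniform. The event $u=0$ has probability $1/d$, and always $\|\rho_z\|_2\le1$. Each Pauli string with nonzero $\mathsf X$-part occurs with probability $1/d^2$. Summing over all Pauli strings $P$, we have
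$$\sum_P\|\operatorname{tr}_M(P\rho)\|_2^2=d\operatorname{tr}\rho^2\le d.$$
Thus $\mathbb E\|\rho_z\|_2^2\le2/d$, and the expectation of (10) is at most $2^{(r+1-b)/2}=2^{-s-1}$.

The complete output, including $a,a'$, is therefore within trace distance $2^{-s-1}$ of a fixed state tensored with $\rho_E$. The triangle inequality gives the claim. $\square$

**Example 1.** Take $r=0$ and $\epsilon=2^{-n/2}$, with $n$ even. The bound (1) asks for about $2n$ key bits, while Corollary 6 uses at most $1.5n+2$. For any fixed $\zeta>0$, Theorem 7 achieves $(1.5+\zeta)n+O(1)$ key bits with $O(n)$ ciphertext qubits.

**Example 2.** Encrypt $t$ messages, possibly entangled with one another, by $\mathsf F(n,\kappa,w)$ with independent keys. Let $\Gamma_0(Y)=\operatorname{tr}(Y)\Omega$. Equation (7) says that $\|(\Gamma-\Gamma_0)\circ\mathrm T\|_\diamond\le\delta$, and clearly $\Gamma_0\circ\mathrm T=\Gamma_0$. Expanding the tensor power shows that $\Gamma^{\otimes t}$ satisfies (7) with $(1+\delta)^t-1$ in place of $\delta$. Only entanglement with the adversary enters this bound.

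## IV. Quantum Shannon Impossibility with Bounded Entanglement

We now show that these key lengths are optimal up to an additive constant. Secrecy forces the environment of $\Gamma$ to keep orthogonal messages nearly orthogonal, as in the duality of Hayden and Winter [16]. A short key, on the other hand, forces the environment states to have noticeable fidelity with one fixed state.

The following lemma compares these two requirements. Its truncation step follows the approach of Haagerup and Musat to the noncommutative Khintchine inequality [17].

**Lemma 8.** Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be matrices of the same size. For $z\in\mathbb C^N$ with entries of modulus one, write $X_z=\sum_iz_iX_i$ and $Y_z=\sum_iz_iY_i$. Let $\Theta$ be the block matrix with blocks $\Theta_{ij}=Y_i^\dagger Y_j$, and let $\Theta_0=\sum_i\Theta_{ii}$. Suppose that, for some $\alpha\ge0$, $\beta>0$ and positive semidefinite $\omega$:

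1. $\|X_z\|_2=1$ for all such $z$, and $\|X_zX_{z'}^\dagger\|_1\le\alpha$ whenever $z\perp z'$;
2. $\operatorname{tr}\Theta\le1$ and $\operatorname{Re}\sum_i\operatorname{tr}(Y_i^\dagger X_i)\ge\beta$;
3. $\Theta_0\le\omega$ and $\Theta\le I\otimes\omega$.

Then $\beta^4\le2(\alpha+1/N)\operatorname{tr}\omega$.

*Proof.* By adding a vanishing multiple of the identity, we may assume that $\omega$ is invertible. Let the $z_i$ be independent uniform $3N$-th roots of unity. We bound $a=\mathbb E\|X_z\omega^{1/2}\|_1$ from both sides.

Choose contractions $U_z$ with $\operatorname{tr}(U_zX_z\omega^{1/2})=\|X_z\omega^{1/2}\|_1$, and put $V_z=U_zX_z$. Then $\|V_z\|_2\le1$. For $z\perp z'$,
$$|\operatorname{tr}(V_{z'}^\dagger V_z)|=|\operatorname{tr}(U_{z'}^\dagger U_zX_zX_{z'}^\dagger)|\le\alpha.$$
Multiply $z$ entrywise by the $N$ characters of $\mathbb Z_N$. This gives pairwise orthogonal vectors $z^{(1)},\dots,z^{(N)}$, each distributed as $z$. By convexity,
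$$\|\mathbb EV_z\|_2^2\le\mathbb E\Big\|\frac1N\sum_lV_{z^{(l)}}\Big\|_2^2\le\alpha+\frac1N.$$
Since $a=\operatorname{tr}((\mathbb EV_z)\omega^{1/2})$, Cauchy–Schwarz yields
$$a^2\le(\alpha+1/N)\operatorname{tr}\omega. \tag{11}$$

For the other direction, put $J_z=Y_z\omega^{-1/2}$ and $|J_z|=(J_z^\dagger J_z)^{1/2}$. The expectation of $\bar z_iz_j\bar z_kz_l$ is one if $(i,k)=(j,l)$ or $(i,k)=(l,j)$, and is zero otherwise. Therefore
$$\begin{aligned}
\mathbb E\operatorname{tr}(\omega|J_z|^4)&=\mathbb E\operatorname{tr}(Y_z^\dagger Y_z\,\omega^{-1}Y_z^\dagger Y_z)\\
&=\operatorname{tr}(\Theta_0\omega^{-1}\Theta_0)+\sum_{i\ne j}\operatorname{tr}(\Theta_{ij}\omega^{-1}\Theta_{ji})\\
&\le\operatorname{tr}(\Theta_0\omega^{-1}\Theta_0)+\operatorname{tr}\big(\Theta(I\otimes\omega)^{-1}\Theta\big)\le2.
\end{aligned}$$
The last step uses conditions 2 and 3, together with the fact that $0\le D\le D'$ implies $DD'^{-1}D\le D$ for invertible $D'$.

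Cut the singular values of $J_z$ at a level $t>0$. This gives $J_z=J_z'+J_z''$, where $J'_z$ has operator norm at most $t$ and $|J''_z|=(|J_z|-t)_+$. Since $(x-t)_+\le x^2/(4t)$, we obtain $\mathbb E\|J_z''\omega^{1/2}\|_2^2\le2/(16t^2)$. Consequently,
$$\beta\le\mathbb E\,|\operatorname{tr}(Y_z^\dagger X_z)|\le t\,\mathbb E\|X_z\omega^{1/2}\|_1+\mathbb E\|J_z''\omega^{1/2}\|_2\le ta+\frac{\sqrt2}{4t}.$$
Taking $t=1/(\sqrt2\,\beta)$ gives $a\ge\beta^2/\sqrt2$. Together with (11), this proves the lemma. $\square$

**Theorem 9.** Let $0\le r\le n$. Suppose that a scheme for $n$ qubits has correctness error $\gamma<1$ and $r$-secrecy error $\epsilon$, with $0<\epsilon\le(1-\gamma)/8$. Then
$$\log|K|\ge\min\{2n,\;n+r+\log(1/\epsilon)\}+3\log(1-\gamma)-10.$$

*Proof.* Put $f=1-\gamma$, $N=2^{n-r}$ and $\eta=|K|/2^{n+r}$. Split $M=M_1M_2$, where $M_1$ has $r$ qubits. Let $E$ and $R$ be copies of $M_1$ and $M_2$, respectively. By secrecy, for every state $\tau$ of $M_2$,
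$$\|\Gamma(\Phi_{EM_1}\otimes\tau)-\sigma_{EC}\|_{\rm tr}\le\epsilon,\qquad\sigma_{EC}=\frac{I_E}{2^r}\otimes\Gamma\Big(\frac{I_M}{2^n}\Big). \tag{12}$$

*Step 1: a bound that does not grow with $1/\epsilon$.* For a basis $\{|i\rangle\}$ of $M_2$, define
$$\begin{aligned}
T_k'&=\sum_i|i\rangle\langle i|_R\otimes\mathsf{Dec}_k^\dagger(\Phi_{EM_1}\otimes|i\rangle\langle i|),\\
\rho_k'&=\frac1N\sum_i|i\rangle\langle i|_R\otimes\mathsf{Enc}_k(\Phi_{EM_1}\otimes|i\rangle\langle i|).
\end{aligned}$$
Then $0\le T'_k\le I$ and $\operatorname{tr}_{RE}T_k'=I_C/2^r$. Correctness gives $\operatorname{tr}(T_k'\rho_k')\ge f$.

Let $T'=\sum_kT_k'$ and $\Lambda=T'(I+T')^{-1}$. We have $0\le\Lambda\le I$ and $\Lambda\le T'$. Operator monotonicity of $x/(1+x)$ also gives $\Lambda\ge T'_k/2$ for every $k$. By (12), the state $\rho'=\sum_k\Pr(k)\rho_k'$ is within trace distance $\epsilon$ of $(I_R/N)\otimes\sigma_{EC}$. Hence
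$$\frac f2\le\operatorname{tr}(\Lambda\rho')\le\operatorname{tr}\Big[T'\Big(\frac{I_R}N\otimes\sigma_{EC}\Big)\Big]+\epsilon=\eta+\epsilon.$$
It follows that
$$L:=8\eta/f\ge3. \tag{13}$$

*Step 2: the correctly decrypted part of a purification.* Let $\Phi=\Phi_{EM_1}\otimes\Phi_{RM_2}$, and put
$$\rho_k=\mathsf{Enc}_k(\Phi),\qquad T_k=\mathsf{Dec}_k^\dagger(\Phi),\qquad h=\sum_k\Pr(k)\operatorname{tr}(T_k\rho_k).$$
Then $h\ge f$, $0\le T_k\le I$ and $\operatorname{tr}_{RE}T_k=I_C/2^n$. Choose purifications $|\psi_k\rangle$ of the $\rho_k$ on a common space, and set
$$|\psi\rangle=\sum_k\sqrt{\Pr(k)}\,|\psi_k\rangle|k\rangle,\qquad|\xi\rangle=\sum_k\sqrt{\Pr(k)/h}\;T_k|\psi_k\rangle|k\rangle.$$
These are vectors on $RECG$, where $G$ consists of the purifying system and the key. They satisfy $\|\xi\|\le1$ and $\langle\psi|\xi\rangle=\sqrt h$.

The operator $Q=\sum_k\operatorname{tr}_RT_k$ on $EC$ has $\operatorname{tr}(Q\sigma_{EC})=\eta$. Let $P$ project onto its eigenvalues that are at most $L$. Markov's inequality and (12), with $\tau=I/N$, give
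$$\|(I-P)\psi\|^2\le\eta/L+\epsilon\le f/4.$$
Thus $|\theta\rangle=P|\xi\rangle$ satisfies
$$\|\theta\|\le1,\qquad\operatorname{Re}\langle\theta|\psi\rangle\ge\sqrt h-\sqrt f/2\ge\sqrt f/2. \tag{14}$$

Let $D$ be the block row with blocks $T_k^{1/2}$. Let $D'$ be block diagonal with blocks $(\Pr(k)/h)^{1/2}T_k^{1/2}\rho_k^{1/2}$. Then $\theta_{REC}=(PDD')(PDD')^\dagger$ and $\|D'\|_2=1$. For every state $\tau$ of $EC$, Hölder's inequality gives
$$F(\theta_{REC},I_R\otimes\tau)^2=\|\tau^{1/2}PDD'\|_1^2\le\|\tau^{1/2}PD\|_2^2=\operatorname{tr}(\tau PQP)\le L.$$
By Theorem 1, there is $\omega_0\ge0$ on $G$ such that
$$\theta_{RG}\le I_R\otimes\omega_0,\qquad\operatorname{tr}\omega_0\le L. \tag{15}$$

*Step 3: applying Lemma 8.* Let $X_i$ and $Y_i$ be the coefficient matrices of $\langle i|_R|\psi\rangle$ and $\langle i|_R|\theta\rangle$, with rows indexed by $EC$ and columns by $G$. Then $\Theta$ and $\Theta_0$ are the entrywise complex conjugates of $\theta_{RG}$ and $\theta_G$. By (15), condition 3 holds with $\omega=\overline{\omega_0+\theta_G}$. By (13), $\operatorname{tr}\omega\le L+1\le4L/3$. Condition 2 holds with $\beta=\sqrt f/2$, by (14).

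For condition 1, let $|x\rangle=z/\sqrt N$ and $|y\rangle=z'/\sqrt N$. Then
$$X_zX_{z'}^\dagger=\Gamma(\Phi_{EM_1}\otimes|x\rangle\langle y|).$$
Taking $z=z'$ shows that $\|X_z\|_2=1$. For $x\perp y$ we use polarization, as in the off-diagonal lemma of [4]. With $|\varphi_l\rangle=(|x\rangle+\mathrm i^l|y\rangle)/\sqrt2$ and $\varphi_l=|\varphi_l\rangle\langle\varphi_l|$,
$$|x\rangle\langle y|=\tfrac12(\varphi_0-\varphi_2)+\tfrac{\mathrm i}2(\varphi_1-\varphi_3).$$
The four states $\Phi_{EM_1}\otimes\varphi_l$ have the same marginal on the $r$-qubit system $E$. Secrecy therefore gives condition 1 with $\alpha=2\epsilon$.

Lemma 8 now yields
$$\frac{f^2}{32}\le\Big(2\epsilon+\frac1N\Big)\frac{4L}3\le\frac{32\,\eta}f\max\Big\{\epsilon,\frac1N\Big\}.$$
Hence $|K|=2^{n+r}\eta\ge2^{-10}f^3\min\{2^{n+r}/\epsilon,\;2^{2n}\}$. $\square$

## V. Discussion

Let $\gamma<1$ be fixed and $0<\epsilon\le(1-\gamma)/8$. Corollary 6 and Theorem 9 show that encryption against an $r$-qubit reference system costs
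$$\min\{2n,\;n+r+\log(1/\epsilon)\}\pm O(1)$$
key bits. Until the quantum one-time pad takes over, one more qubit for the adversary and one more bit of security each cost one key bit. Unlimited computation, arbitrarily long ciphertexts and a constant correctness error together save only a constant number of bits over our polynomial-time, perfectly correct scheme.

Two questions are not answered here. The first is whether the ciphertext overhead $O((r+s)^2/\lambda)$ in Theorem 7 is necessary. Our schemes use auxiliary qubits, so they do not decide the conjecture of [7] on length-preserving maps. They do show that it fails for efficient schemes with $o(n)$ extra qubits and a classical seed, as one sees by taking $r=0$ and $s\to\infty$ with $s=o(\sqrt n)$.

The second concerns the promise on the adversary. The bound (1) holds for all states of conditional min-entropy at least $-r$. Our improvement needs the stronger promise of bounded dimension or bounded logarithmic negativity. It remains to determine which other restrictions on entanglement allow the coefficient of $\log(1/\epsilon)$ to be one.
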